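# What Is Not Free: The Minimax Regret of Generalized Linear Bandits Near the Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known regret bounds for generalized linear bandits grow polynomially with the self-concordance parameter, which can diverge at the boundary of the natural parameter space. We determine how much of this growth is necessary. For every natural exponential family with a convex mean function and a stretch function of at most inverse-linear growth, we prove a lower bound expressed by one integral. An elimination algorithm attains the same integral, plus a term linear in the dimension, without any self-concordance assumption. The bounds agree up to logarithmic factors. On a parameter range of fixed length, they agree up to constants for normal, Poisson, exponential, gamma, negative binomial and inverse Gaussian rewards, once the dimension $d$ exceeds both a constant and $\log T$. For exponential rewards with the best arm at distance $\varepsilon$ from the boundary, the minimax regret is then of order $\varepsilon^{-1}\min\{T,\ d\sqrt T+d^2\log(1/\varepsilon)\}$.

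## 1 Introduction

In a generalized linear bandit (GLB) [FCGS10], rewards come from a natural exponential family (NEF) whose parameter is linear in the chosen arm. Liu, Ayoub, Sentenac, Tan and Szepesvári [Liu+24] proved that subexponential NEFs are self-concordant, and deduced regret bounds for unbounded rewards. Their bounds deteriorate polynomially as the arms approach the boundary of the natural parameter space. We ask how far they can be improved, and make two contributions:

1. We prove a regret lower bound, valid at every horizon, for NEFs with a convex mean function and an inverse-linear stretch function. A single hard model forces the learner to pay separately at every scale of the variance.
2. We show that this lower bound is essentially attained. The upper bound has universal constants and needs only convexity of the mean function.

The results cover all five families named by [Liu+24], as well as the inverse Gaussian and compound Poisson–gamma families. The exponential distribution turns out to be a critical case. Its lower-order term carries an unavoidable logarithm, which disappears when the variance diverges with either a smaller or a larger power (Section 4.2).

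Self-concordance entered the analysis of logistic bandits in [FACF20, AFC21]. For general families, let $K$ bound the stretch function, let $L$ and $1/\kappa$ be the largest and smallest variance, and let $\sigma_\star^2$ be the variance of the best arm. Lee, Yun and Jun [LYJ24] obtain regret $\tilde O(\sigma_\star d\sqrt T+d^2KL\kappa)$. The one-pass algorithms of [ZXZS25, KLY26] also depend polynomially on these parameters. For exponential rewards, $d^2KL\kappa$ is of order $d^2\varepsilon^{-3}$. We show that the correct term is $d^2\varepsilon^{-1}\log(1/\varepsilon)$.

The lower bounds of [AFC21, KLY26] for stochastic GLBs perturb the parameter locally and capture the $\sqrt T$ term. Long initial periods of linear regret are known for logistic bandits [DMV19]. Closest in spirit is [RHJR24], which bounds the initial cost of ridge bandits by integrals involving the link function. There the noise is Gaussian and the arms form a ball. Here the noise depends on the arm, and the hard arm set is built from the variance function.

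Section 2 sets up the problem. Section 3 states the lower bound, and Section 4 gives the algorithm and the resulting rates. Complete proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

Dots denote derivatives, $a\wedge b=\min\{a,b\}$ and $a_+=\max\{a,0\}$. The letter $C$ denotes a universal constant that may change between occurrences. We write $f\asymp g$ when $f/g$ is bounded above and below by positive constants, whose dependencies are stated in context.

### 2.2 Single-parameter NEFs

Let $Q$ be a distribution on $\mathbb R$ that is not a point mass, and let $\psi(u)=\log\int e^{uy}Q(dy)$. Write $\mathcal U_Q^\circ$ for the interior of $\{\psi<\infty\}$. The NEF generated by $Q$ consists of the laws
$$Q_u(dy)=e^{uy-\psi(u)}Q(dy).$$
On $\mathcal U_Q^\circ$, the mean of $Q_u$ is $\mu(u)=\dot\psi(u)$ and its variance is $\dot\mu(u)>0$ [Bro86]. In the terminology of [Liu+24], the smallest *stretch function* is $\Gamma=|\ddot\mu|/\dot\mu$.

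**Assumption 1 (Convex mean function).** The interval $\mathcal U_Q^\circ$ is unbounded below, and $\ddot\mu\ge0$ on it.

This holds for every infinitely divisible $Q$ without negative jumps, since $\ddot\mu(u)$ is then the integral of $y^3e^{uy}$ against the Lévy measure.

**Example (Power families).** For $p>1$, a Lévy density proportional to $y^{p-3}e^{-y}$ on $(0,\infty)$ gives
$$\mu(u)=\frac{(1-u)^{1-p}}{p-1},\qquad \dot\mu(u)=(1-u)^{-p},\qquad \Gamma(u)=\frac p{1-u},\qquad u<1.$$
This family is inverse Gaussian for $p=3/2$, exponential for $p=2$, and compound Poisson–gamma for $p>2$.

### 2.3 Bandit model

A model consists of a compact arm set $\mathcal X$ in the unit ball of $\mathbb R^d$ and a parameter set $\Theta$. The learner knows the model, $Q$ and the horizon $T$. In round $t$ it chooses $X_t\in\mathcal X$ and observes $Y_t\sim Q_{X_t^\top\theta}$, where $\theta\in\Theta$ is unknown. With $u_\star=\max_x x^\top\theta$, the regret is
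$$R(T,\theta)=\mathbb E\sum_{t=1}^T\big(\mu(u_\star)-\mu(X_t^\top\theta)\big).$$
For $s\ge0$, define the variance and the reward gap at distance $s$ from the optimum:
$$V(s)=\dot\mu(u_\star-s),\qquad G(s)=\mu(u_\star)-\mu(u_\star-s).$$
Under Assumption 1, $V$ is nonincreasing, and $G$ is increasing and concave with $G(0)=0$.

Given $u_\star\in\mathcal U_Q^\circ$ and $D>0$, a *$(u_\star,D)$-model* is one in which every $\theta\in\Theta$ satisfies $\max_x x^\top\theta=u_\star$ and $\min_x x^\top\theta\ge u_\star-D$. Let $\mathfrak R(T)$ be the supremum, over such models in dimension $d$, of the minimax regret $\inf_{\rm policy}\sup_{\theta}R(T,\theta)$.

## 3 A Lower Bound for Generalized Linear Bandits

Our bounds are expressed through
$$\Phi(T)=\inf_{0<s\le4D}\left\{T\,G(s)+d^2\int_s^{4D}\frac{G(t)}{t^3V(t)}\,dt\right\}.$$
To interpret it, suppose that halving the distance $t$ to the optimum takes $d^2/(t^2V(t))$ rounds, each costing $G(t)$. The integral adds these costs down to distance $s$, and the first term pays for the remaining rounds.

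**Assumption 2 (Inverse-linear stretch).** For some $A\ge1$, we have $\Gamma(u_\star-s)\le A/s$ for all $0<s\le4D$.

Some finite $A$ always works. What matters is that $A$ can stay bounded while $\sup\Gamma$ diverges. In the power families, $A=p$ works for every $u_\star$ and $D$.

**Theorem 1 (Regret lower bound).** *Let Assumptions 1 and 2 hold, and let $d\ge1000A$ and $T\ge1$. There is a $(u_\star,D)$-model, with $\mathcal X$ and $\Theta$ finite and $\|\theta\|\le3|u_\star|+5D$ on $\Theta$, in which every policy satisfies*
$$\max_{\theta\in\Theta}R(T,\theta)\ge c_A\,\Phi(T).$$
*The constant $c_A>0$ depends only on $A$.*

**Proof sketch for Theorem 1.** The full proof is in Appendix A. As in standard lower bounds for linear bandits [DHK08, LS20], we average many small problems. The difficulty is to make all scales hard in the same $d$ coordinates.

**Step 1: Nesting the scales.** We choose distances $s_1>s_2>\cdots$ along which $V$ grows geometrically. Each small problem hides a word, and a guess whose first wrong letter is in position $l$ loses about $s_l$ in the natural parameter. We realize this loss by a linear model whose dimension does not depend on the length of the word. Linearity forces a wrong guess to leak information about later letters, but the growth of $V$ outweighs the leak.

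**Step 2: Controlling lucky guesses.** An arm close to the optimum can be extremely informative. We show that, until the learner has paid for scale $l$, the probability of guessing $r$ further letters decays faster in $r$ than this information grows. The learner therefore either pays for scale $l$ or spends most of its rounds at distance at least of order $s_l$.

## 4 A Matching Upper Bound

### 4.1 The algorithm and its regret

The learner is now told only that all $x^\top\theta$ lie in $[b-D,b]\subset\mathcal U_Q^\circ$. In particular, $u_\star$ is unknown.

We use phased elimination [LS20, Chapter 22] with an estimating equation of the kind used in [FCGS10]. The new ingredient is a transformation of the rewards, after which only the *smallest* variance in the current range matters. Given an interval $I=[\alpha,\alpha+s]\subset\mathcal U_Q^\circ$, put
$$\nu=\dot\mu(\alpha-s),\qquad k=\Big\lceil\frac2{\nu s^2}\Big\rceil,\qquad g(y)=\frac{\int_{\alpha-s}^{\alpha+s}z\,e^{zy-k\psi(z)}dz}{\int_{\alpha-s}^{\alpha+s}e^{zy-k\psi(z)}dz}.\tag{1}$$
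For $u\in I$, let $f(u)=\mathbb E\,g(Y)$, where $Y$ is the sum of $k$ independent draws from $Q_u$. Extend $f$ continuously to $\mathbb R$ with slope one outside $I$.

**Algorithm 1.** Start with $S=\mathcal X$ and $I=[b-D,b]$. Repeat the following until $T$ pulls have been made.

1. Let $s=|I|$, compute (1), and set $n=2d+\lceil C_1d(d+\log T)/(k\nu s^2)\rceil$.
2. Choose $x_1,\dots,x_n\in S$ to maximize the determinant of $H=\sum_i x_ix_i^\top$ on the span of $S$.
3. Pull each $x_i$ exactly $k$ times, and let $Z_i$ be $g$ of the sum of its rewards.
4. Solve $\sum_i(f(x_i^\top\hat\theta)-Z_i)x_i=0$, and put $\hat u=\max_{x\in S}x^\top\hat\theta$.
5. Keep the arms $x\in S$ with $x^\top\hat\theta\ge\hat u-s/4$. Replace $I$ by a subinterval of length $s/2$ containing $I\cap[\hat u-3s/8,\hat u+s/8]$.

**Theorem 2 (Regret upper bound).** *Let Assumption 1 hold, and let $C_1$ be a sufficiently large universal constant. For every $\theta$ with $x^\top\theta\in[b-D,b]$ on $\mathcal X$, Algorithm 1 satisfies*
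$$R(T,\theta)\le C\inf_{0<s\le4D}\left\{T\,G(s)+\int_s^{4D}\left(d+\frac{d(d+\log T)}{t^2V(t)}\right)\frac{G(t)}t\,dt\right\}.$$

### 4.2 Minimax rates

**Corollary 3.** *Let Assumptions 1 and 2 hold, let $d\ge\max\{1000A,\log T\}$, and put $\lambda=1+\log(V(0)/V(4D))$. Then*
$$c_A'\big[\Phi(T)+(T\wedge d)\,G(D)\big]\le\mathfrak R(T)\le C\big[\Phi(T)+(T\wedge d\lambda)\,G(D)\big],$$
*where $c_A'>0$ depends only on $A$. If also $s^2V(s)\le d$ on $(0,4D]$, then $\mathfrak R(T)\asymp\Phi(T)$, with constants depending only on $A$.*

Without the condition $d\ge\log T$, the upper bounds lose at most a factor $1+(\log T)/d$.

The table evaluates the corollary for $D=1$. We write $\mu_\star=\mu(u_\star)$ and $\sigma_\star^2=\dot\mu(u_\star)$. In the last three rows, $\varepsilon\le1/2$ is the distance from $u_\star$ to the boundary. Each entry is understood to be capped at the trivial bound $T\,G(1)$. The constants depend on $Q$, but not on $u_\star$, $d$ or $T$.

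| Family | Order of $\mathfrak R(T)$ |
|---|---|
| Normal, Poisson | $\sigma_\star d\sqrt T+d\,\sigma_\star^2$ |
| Power families with $1<p<2$, including inverse Gaussian | $\sigma_\star d\sqrt T$ |
| Exponential, gamma, negative binomial | $\sigma_\star d\sqrt T+d^2\mu_\star\log(1/\varepsilon)$ |
| Compound Poisson–gamma, when $d\ge\log(1/\varepsilon)$ | $\sigma_\star d\sqrt T+d^2\mu_\star$ |

In each of the last three rows, $K\asymp1/\varepsilon$ and $\kappa\asymp1$. Yet the $\sqrt T$ term dominates from the start for inverse Gaussian rewards, only after about $d^2\log^2(1/\varepsilon)$ rounds for exponential rewards, and only after about $d^2\varepsilon^{2-p}$ rounds when $p>2$.

The third row also shows that the margin from the boundary required in [Liu+24] cannot be dropped. For exponential rewards and any horizon $T$, a small enough $\varepsilon$ forces regret of order $\sigma_\star T$. This consequence uses only Theorem 1, so it needs no relation between $d$ and $T$.

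## 5 Conclusions and Future Work

For convex mean functions with inverse-linear stretch, the cost of nonlinearity is an integral over scales. For exponential and gamma rewards, this reduces the polynomial overhead of earlier bounds to one additive logarithmic term, and that term is necessary.

Several questions remain. We have not closed the factor $\lambda$ in the term that is linear in $d$, nor removed the $\log T$ in low dimension. Our numerical constants are large, and we have not considered computational efficiency. Concave mean functions, which arise when minimizing service times, are not covered.

## A Proof of Theorem 1

### A.1 Choosing the scales

Set $\gamma=1/32$, $\Lambda=2048^A$ and $n(s)=d^2/(s^2V(s))$. The two assumptions give
$$V(t)\le V(s)\le(t/s)^AV(t)\qquad(0<s\le t\le4D).\tag{2}$$
Let $s_\circ$ be the largest $s\in(0,D/3]$ with $n(s)\ge T$. It exists because $n$ is continuous and diverges at zero.

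Starting from $s_\circ$, add larger points of $(0,D/3]$ at which $V$ is successively divided by $\Lambda$, and smaller points at which it is successively multiplied by $\Lambda$. Continue in each direction for as long as possible. Since $V$ is continuous and positive on $[0,D/3]$, this produces a finite sequence $s_1>\dots>s_J$, with $s_\circ=s_{l_\circ}$ for some $l_\circ$.

Put $V_l=V(s_l)$ for $l\le J$, and set $s_{J+1}=0$ and $V_{J+1}=\Lambda V_J$. Maximality gives $V_1\le\Lambda V(D/3)$ and $V(0)\le V_{J+1}$. Together with (2), we obtain
$$V_{l+1}=\Lambda V_l,\quad s_{l+1}\le\gamma^2s_l\quad(l\le J),\qquad V(s_l/12)\le12^AV_l\quad(l\le J+1).\tag{3}$$

### A.2 Constructing the model

Let $q=\lceil16\log(1000\Lambda)\rceil\le234A$. Let $\mathcal C$ be a maximal subset of $\{\pm q^{-1/2}\}^q$ with pairwise inner products at most $1/2$. By Hoeffding's inequality, each element excludes at most a fraction $e^{-q/8}$ of the cube. Hence
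$$M:=|\mathcal C|\ge e^{q/8}\ge(1000\Lambda)^2.$$

For words $v,w\in\mathcal C^J$, let $\ell(v,w)$ be the first position where they differ, or $J+1$ if $v=w$. With $\beta_{ij}=s_i\gamma^{j-i}$ for $1\le i,j\le J$, define
$$B(v,w)=\sum_{i<j}\beta_{ij}\langle v_i-w_i,v_j\rangle+\sum_{i\ge j}\beta_{ij}\langle w_i,w_j-v_j\rangle.$$

**Lemma 4.** *Let $\ell=\ell(v,w)$.*

*(i) We have $s_\ell/3\le B(v,w)\le3s_\ell$.*

*(ii) If $w'$ agrees with $w$ before position $l\le J$, then $|B(v,w)-B(v,w')|\le5s_l\gamma^{-(l-\ell)_+}$.*

*Proof.* The $(i,j)$ term has absolute value at most $2\beta_{ij}$, and it vanishes if $i\wedge j<\ell$. By (3), for any $l$ and $i\ge l$,
$$\beta_{ij}\le s_l\,\gamma^{(i-l)+(j-l)}.$$

Part (i) is trivial if $v=w$. Otherwise the $(\ell,\ell)$ term is $s_\ell(1-\langle v_\ell,w_\ell\rangle)\in[s_\ell/2,2s_\ell]$. The absolute values of the other terms sum to at most $2s_\ell((1-\gamma)^{-2}-1)<s_\ell/6$.

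For (ii), only terms with $i\ge l$ and $j\ge\ell\wedge l$ can change. Their total change is at most $4(1-\gamma)^{-2}s_l\gamma^{(\ell\wedge l)-l}$. ∎

Let $m=\lfloor(d-2)/q\rfloor$. The condition $d\ge1000A$ gives $m\ge4$ and $m\ge d/(2q)$. Arms and parameters are indexed by tuples $\mathbf v=(v^1,\dots,v^m)$ and $\mathbf w=(w^1,\dots,w^m)$ of words. We call the $m$ components *blocks*. The natural parameter will be $u_\star-\rho(\mathbf v,\mathbf w)$, where
$$\rho(\mathbf v,\mathbf w)=\frac1m\sum_{k=1}^mB(v^k,w^k).$$
By Lemma 4, $0\le\rho\le D$, and $\rho=0$ exactly when $\mathbf v=\mathbf w$.

To see that this is a linear model, write $B(v,w)=h(v)+\tilde h(w)-\langle z(v),\zeta(w)\rangle$, where
$$h(v)=\sum_{i<j}\beta_{ij}\langle v_i,v_j\rangle,\qquad \tilde h(w)=\sum_{i\ge j}\beta_{ij}\langle w_i,w_j\rangle,$$
$$z(v)=\sum_j\gamma^{j-1}v_j,\qquad \zeta(w)=\sum_is_i\gamma^{1-i}w_i.$$
Then $u_\star-\rho(\mathbf v,\mathbf w)=x_{\mathbf v}^\top\theta_{\mathbf w}$ for
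$$x_{\mathbf v}=\frac13\Big(1,\ \frac{\sum_kh(v^k)}{ms_1},\ \Big(\frac{z(v^k)}{\sqrt m}\Big)_{k\le m}\Big),\qquad \theta_{\mathbf w}=3\Big(u_\star-\frac{\sum_k\tilde h(w^k)}m,\ -s_1,\ \Big(\frac{\zeta(w^k)}{\sqrt m}\Big)_{k\le m}\Big).$$
These vectors have $mq+2\le d$ coordinates, and we pad them with zeros. Since $\|z\|\le2$ and $|h|,|\tilde h|,\|\zeta\|\le2s_1$, we have $\|x_{\mathbf v}\|\le1$ and $\|\theta_{\mathbf w}\|\le3|u_\star|+5D$.

Fix a policy, draw $\mathbf w$ uniformly, and let $R$ be the regret averaged over $\mathbf w$.

### A.3 The information in one round

Let $\mathbf v_t$ be the arm of round $t$, and put $\rho_t=\rho(\mathbf v_t,\mathbf w)$ and $\ell_{t,k}=\ell(v_t^k,w^k)$. For $0\le i\le J$, define
$$W_{t,i}=\frac1m\sum_{k:\,\ell_{t,k}\le i}\gamma^{-2(i-\ell_{t,k})}.$$
This depends on $\mathbf w$ only through the first $i$ letters of each block. We measure progress in two ways:

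- $i_t$ is the first $i$ with $W_{t,i}\ge1/2$, or $J+1$ if there is none.
- $j_t$ is the first $j$ such that at least half of the blocks have $\ell_{t,k}\le j$.

Then $i_t\le j_t\le J+1$. Lemma 4(i) and (3) give $\rho_t\ge s_iW_{t,i}/3$ for $1\le i\le J$, so
$$\rho_t\ge s_{i_t}/6.\tag{4}$$

Fix a position $l\le J$ until the end of Section A.4. Call round $t$ an *attempt* if $i_t\ge l$. Whether a round is an attempt depends on $\mathbf w$ only through the letters before position $l$. Define
$$\omega_t=\begin{cases}2^{\,i_t-l}&\text{if }i_t<l,\\ \Lambda^{\,j_t-l}&\text{if }i_t\ge l,\end{cases}\qquad\qquad n_l=\frac{\gamma^2m^2}{25\cdot12^A\,s_l^2V_l}.$$
We call $\omega_t$ the *weight* of round $t$.

For a block $k$, let $\rho^k(\mathbf v,\mathbf w)$ be the minimum of $\rho(\mathbf v,\mathbf w')$ over all $\mathbf w'$ that differ from $\mathbf w$ at most in positions $l,\dots,J$ of block $k$. Put $\rho_t^k=\rho^k(\mathbf v_t,\mathbf w)$ and
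$$\chi_{t,k}=\log\int\Big(\frac{dQ_{u_\star-\rho_t}}{dQ_{u_\star-\rho_t^k}}\Big)^2dQ_{u_\star-\rho_t^k}\ \ge0.$$

**Lemma 5.** *In every round, $\frac1m\sum_k\chi_{t,k}\le\omega_t/n_l$.*

*Proof.* Let $u=u_\star-\rho_t$ and $\delta_k=\rho_t-\rho_t^k\ge0$. Since $\dot\mu$ is nondecreasing,
$$\chi_{t,k}=\psi(u-\delta_k)-2\psi(u)+\psi(u+\delta_k)\le\delta_k^2\,V(\rho_t^k).$$

Put $i=i_t\wedge l$, so that $W_{t,i-1}<1/2$. Apply Lemma 4(ii), and split the blocks according to whether $\ell_{t,k}\ge i$. This gives
$$\frac1m\sum_k\delta_k^2\le\frac{25s_l^2}{m^2}\Big(\gamma^{-2(l-i)}+\gamma^{-2(l-i+1)}W_{t,i-1}\Big)\le\frac{25s_l^2}{m^2}\gamma^{-2(l-i+1)}.$$

Suppose $i_t<l$. Changing letters from position $l$ onward leaves $W_{t,i_t}$ unchanged, so $\rho_t^k\ge s_{i_t}/6$. By (3), $V(\rho_t^k)\le12^AV_l\Lambda^{i_t-l}$. The claim follows because $\gamma^{-2}/\Lambda\le1/2$.

Suppose $i_t\ge l$. At least $m/2-1\ge m/4$ blocks $k'\ne k$ have $\ell_{t,k'}\le j_t$, so $\rho_t^k\ge s_{j_t}/12$. By (3), $V(\rho_t^k)\le12^AV_l\Lambda^{j_t-l}$, and the claim follows again. ∎

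### A.4 The cost of one scale

Call round $t$ *early* if $\sum_{t'<t}\omega_{t'}\le n_l$.

**Lemma 6 (Lucky guesses are rare).** *Fix $a\ge1$, and let $\tau$ be the time of the $a$-th attempt, or $T+1$ if there is none. For $1\le r\le J+1-l$,*
$$\mathbb P(\tau\le T,\ \tau\text{ is early},\ j_\tau\ge l+r)\le4e^2M^{-r/2}.$$

*Proof.* Let $F_k$ be the event that $\tau\le T$ and $v_\tau^k$ agrees with $w^k$ in positions $l,\dots,l+r-1$. Let $E_k=F_k\cap\{\sum_{t<\tau}\chi_{t,k}\le4\}$.

On the event in the statement, more than half of the $F_k$ occur. By Lemma 5, at least three quarters of the blocks satisfy $\sum_{t<\tau}\chi_{t,k}\le4$. Thus at least $m/4$ of the $E_k$ occur. By Markov's inequality, it suffices to prove $\mathbb P(E_k)\le e^2M^{-r/2}$ for each $k$.

Condition on all of $\mathbf w$ except the *free* letters $w_l^k,\dots,w_J^k$. Then $\tau$ is a function of the history alone. Let $\mathbb P'$ be the law of the history when each arm $\mathbf v$ has natural parameter $u_\star-\rho^k(\mathbf v,\mathbf w)$. This reference law need not come from a linear model, and it does not depend on the free letters.

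For fixed free letters, let $\mathcal L_t$ be the likelihood ratio of the first $t$ rewards under $\mathbb P_{\mathbf w}$ against $\mathbb P'$. Use the filtration generated by the first $t$ rewards and the first $t+1$ arms. Under $\mathbb P'$, the process $\mathcal L_t^2\exp(-\sum_{t'\le t}\chi_{t',k})$ is a martingale with mean one, and $\tau-1$ is a bounded stopping time. Cauchy–Schwarz and optional stopping give
$$\mathbb P_{\mathbf w}(E_k)=\mathbb E'[\mathcal L_{\tau-1}\mathbf 1_{E_k}]\le\sqrt{\mathbb E'[\mathcal L_{\tau-1}^2\mathbf 1_{E_k}]\ \mathbb P'(F_k)}\le e^2\sqrt{\mathbb P'(F_k)}.$$
The average of $\mathbb P'(F_k)$ over the free letters is at most $M^{-r}$. Jensen's inequality completes the proof. ∎

Define $N_l=\sum_{t\le T}2^{\,i_t-l}\,\mathbf 1\{i_t\le l\}$.

**Lemma 7.** *If $\mathbb EN_l\le n_l/16$, then $R\ge T\,G(s_l)/8$.*

*Proof.* Call a round *deep* if it is an attempt with $j_t>l$. Every other round has $i_t\le l$ and weight $2^{i_t-l}$. The rounds that are not deep therefore have total weight at most $N_l$.

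Let $Z$ be the total weight of the early deep rounds. Each attempt has weight at least one, so there are at most $T\wedge(n_l+1)$ early attempts. By Lemma 6,
$$\mathbb EZ\le\big(T\wedge(n_l+1)\big)\,4e^2\sum_{r\ge1}\Big(\frac\Lambda{\sqrt M}\Big)^r\le\frac{T\wedge(n_l+1)}{32}.$$
Since $Z$ is either zero or at least one,
$$\mathbb P(Z>n_l/2)\le\frac{\mathbb EZ}{\max\{1,n_l/2\}}\le\frac3{32}.$$
Also $\mathbb P(N_l>n_l/2)\le1/8$.

Outside these two events, the early rounds have total weight at most $n_l$. Then every round is early, and there are at most $Z$ deep rounds. Hence the expected number of deep rounds is at most
$$T\Big(\frac3{32}+\frac18\Big)+\mathbb EZ\le\frac T4.$$
By (4) and the concavity of $G$, every other round costs at least $G(s_l)/6$. ∎

### A.5 Adding the scales

By (4),
$$\sum_{l=1}^JG(s_l)\,\mathbb EN_l\le2\,\mathbb E\sum_{t\le T}G(s_{i_t})\le12R.\tag{5}$$
In the rest of this proof, $\gtrsim$ hides constants depending only on $A$. In particular, $n_l\gtrsim n(s_l)$.

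Let $l_\star$ be the first $l\le l_\circ$ with $\mathbb EN_l\le n_l/16$, or $l_\circ$ if there is none. Then
$$R\gtrsim T\,G(s_{l_\star})+\sum_{l<l_\star}G(s_l)\,n(s_l).\tag{6}$$
The sum is bounded by (5). The first term is bounded by Lemma 7 if such an $l$ exists, and otherwise by (5) together with $n(s_\circ)\ge T$.

If $s_\circ=D/3$, then $l_\star=1$ and $R\gtrsim T\,G(D/3)\ge T\,G(4D)/12\ge\Phi(T)/12$.

Otherwise $n(s_l)\le T$ for all $l\le l_\circ$, so the sum in (6) may be extended to $l\le l_\star$. Put $s_0=4D$. For $t\in[s_l,s_{l-1}]$, concavity gives $G(t)\le tG(s_l)/s_l$, and the choice of scales together with (2) gives $V(t)\ge V_l/(12^A\Lambda)$. Thus
$$d^2\int_{s_l}^{s_{l-1}}\frac{G(t)}{t^3V(t)}\,dt\le12^A\Lambda\,G(s_l)\,n(s_l).$$
Summing over $l\le l_\star$ yields
$$R\gtrsim T\,G(s_{l_\star})+d^2\int_{s_{l_\star}}^{4D}\frac{G(t)}{t^3V(t)}\,dt\ge\Phi(T).\qquad∎$$

## B Proof of Theorem 2

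### B.1 The transformed rewards

**Lemma 8.** *In the setting of (1), let $u\in I$ and let $Y$ be the sum of $k$ independent draws from $Q_u$. Then $\frac d{du}\mathbb E\,g(Y)\ge c_0:=1/(2400e^3)$, and $g(Y)-f(u)$ is subgaussian with variance proxy $C/(k\nu)$.*

*Proof.* Let $\pi_y$ be the density on $[\alpha-s,\alpha+s]$ proportional to $e^{zy-k\psi(z)}$. Its mean is $g(y)$ and its variance is $\dot g(y)$, so $g$ is bounded and increasing. With $y_0=k\mu(u)$,
$$\frac d{du}\mathbb E\,g(Y)=\mathbb E\big[(g(Y)-g(y_0))(Y-y_0)\big],\tag{7}$$
and the integrand is nonnegative.

*The slope.* Define the nonnegative convex function
$$\varphi(h)=\log\mathbb Ee^{h(y_0-Y)}=kh^2\int_0^1(1-r)\,\dot\mu(u-rh)\,dr.$$
Since $\varphi(s)\ge k\nu s^2/2\ge1$, there is $h\in(0,s]$ with $\varphi(h)=1$. Monotonicity of $\dot\mu$ gives $\varphi(2h)\le4$. Thus $X=h(y_0-Y)$ satisfies $\mathbb Ee^X=e$ and $\mathbb Ee^{2X}\le e^4$. The Paley–Zygmund inequality yields
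$$\mathbb P(X\ge1/2)\ge(1-e^{-1/2})^2e^{-2}>1/50.$$

Take $y=y_0-\xi/h$ with $0\le\xi\le1/2$. At $z=u-th$, the density $\pi_y$ is proportional to $\exp(t\xi-\varphi(th))$. This exponent is at least $-1$ for $t\in[0,1]$, and those points lie in the support. It is at most $1/2$ everywhere, because $\varphi\ge0$ and $\varphi(th)\ge t$ for $t\ge1$. Hence $\pi_y\le e^{3/2}/h$.

A density bounded by $a$ has variance at least $1/(12a^2)$, so $\dot g(y)\ge h^2/(12e^3)$ for these $y$. On $\{X\ge1/2\}$, the integrand in (7) is therefore at least $1/(48e^3)$. This proves the first claim.

*The tails.* Let $\hat z$ be the mode of $\pi_Y$. For $z>u$ in the support, $\hat z\ge z$ implies $Y\ge k\mu(z)$. Chernoff's bound gives
$$\mathbb P(\hat z\ge z)\le e^{-k[(z-u)\mu(z)-\psi(z)+\psi(u)]}\le e^{-k\nu(z-u)^2/2}.$$
The same argument bounds $\mathbb P(\hat z\le z)$ for $z<u$.

The function $U=-\log\pi_Y$ is $k\nu$-strongly convex, so $(z-\hat z)\dot U(z)\ge k\nu(z-\hat z)^2$ on the support. Integration by parts gives $\int(z-\hat z)\dot U(z)\pi_Y(z)\,dz\le1$, the boundary terms being nonpositive. Hence $|g(Y)-\hat z|\le(k\nu)^{-1/2}$, and for $t>0$,
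$$\mathbb P\big(|g(Y)-u|\ge(1+t)/\sqrt{k\nu}\big)\le2e^{-t^2/2}.$$
Centering changes the subgaussian norm by at most a universal factor [Ver18, Lemma 2.6.8]. ∎

### B.2 One phase

**Lemma 9.** *Suppose that $x^\top\theta\in I$ for all $x\in S$ at the start of a phase. With probability at least $1-T^{-2}$, the phase yields $\max_{x\in S}|x^\top(\hat\theta-\theta)|\le s/8$. It uses at most $C\big(d+d(d+\log T)/(\nu s^2)\big)$ pulls.*

*Proof.* Work in the span of $S$, and write $\|x\|_H^2=x^\top Hx$. We use the exchange argument of [Fed72]. Since $\sum_i\|x_i\|_{H^{-1}}^2\le d$, some $i$ has $\|x_i\|_{H^{-1}}^2\le d/n\le1/2$. Replacing $x_i$ by $x\in S$ multiplies $\det H$ by
$$(1-\|x_i\|_{H^{-1}}^2)(1+\|x\|_{H^{-1}}^2)+(x_i^\top H^{-1}x)^2.$$
This factor is at most one, so $\|x\|_{H^{-1}}^2\le2d/n$ for all $x\in S$.

The extended function $f$ has slope at least $c_0$. The equation in Step 4 is thus the first-order condition of a strongly convex function, and it has a solution. With $\xi=\sum_i(Z_i-f(x_i^\top\theta))x_i$, it gives
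$$c_0\|\hat\theta-\theta\|_H^2\le\xi^\top(\hat\theta-\theta)\le\|\xi\|_{H^{-1}}\|\hat\theta-\theta\|_H.$$

By Lemma 8 and independence, every unit-length projection of $H^{-1/2}\xi$ is subgaussian with variance proxy $C/(k\nu)$. Take a union bound over a $1/2$-net of the sphere, of size at most $5^d$. With probability at least $1-T^{-2}$, we get $\|\xi\|_{H^{-1}}^2\le C(d+\log T)/(k\nu)$. On this event,
$$\max_{x\in S}|x^\top(\hat\theta-\theta)|^2\le\frac{Cd(d+\log T)}{nk\nu}\le\frac{s^2}{64},$$
provided $C_1$ is large enough. The number of pulls is $nk$, and $k\le1+2/(\nu s^2)$ gives the stated bound. ∎

### B.3 Summing over phases

Number the phases from $j=0$, and put $s_j=2^{-j}D$. Call a phase successful if the accuracy bound of Lemma 9 holds. A successful phase keeps every optimal arm, and every arm it keeps has $x^\top\theta\in[\hat u-3s_j/8,\hat u+s_j/8]$. The hypothesis of Lemma 9 therefore holds in the next phase.

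There are at most $T$ phases, so they all succeed with probability at least $1-1/T$. Failure contributes at most $G(D)$ to the expected regret.

If all phases succeed, then $u_\star\in I$ throughout. In phase $j$, each pull costs at most $G(s_j)$, and $\nu\ge V(2s_j)$. The regret of this phase is at most
$$C\,G(s_j)\Big(d+\frac{d(d+\log T)}{s_j^2V(2s_j)}\Big)\le C\int_{2s_j}^{4s_j}\Big(d+\frac{d(d+\log T)}{t^2V(t)}\Big)\frac{G(t)}t\,dt.$$

Given $s\in(0,4D]$, choose $j_0\ge0$ with $s\le4s_{j_0}<2s$. The integrals for $j<j_0$ add up to at most the integral over $[s,4D]$. All later rounds together cost at most $T\,G(s)$. Finally, the term $G(D)$ is absorbed by $T\,G(s)$ if $s\ge D$, and by $\int_D^{4D}G(t)\,dt/t$ otherwise. ∎

## C Proof of Corollary 3 and the Table

**The corollary.** For the lower bound, first consider the arms $e_1,\dots,e_d$. A uniformly chosen arm has parameter $u_\star$, and the others have $u_\star-D$. Until the good arm is first pulled, the history can be coupled with one in which all arms are bad. The good arm is therefore pulled within $t$ rounds with probability at most $t/d$. This gives regret at least $\frac12(T\wedge\lfloor d/2\rfloor)G(D)$, which we combine with Theorem 1.

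For the upper bound, use $G(t)\le tV(0)\wedge G(4D)$ and $G(4D)\ge4D\,V(4D)$ to get
$$\int_0^{4D}\frac{G(t)}t\,dt\le\lambda\,G(4D)\le4\lambda\,G(D).$$
Now apply Theorem 2 and the trivial bound $T\,G(D)$. If $t^2V(t)\le d$, the summand $d$ in Theorem 2 is at most $d^2/(t^2V(t))$, so the bound is $C\,\Phi(T)$. ∎

**Normal and Poisson.** Here $\Gamma\le1$, so $A=4$ works. On $[0,4]$ we have $V\asymp\sigma_\star^2$ and $G(s)\asymp\sigma_\star^2s$. Hence $\lambda\asymp1$ and $\Phi(T)\asymp T\sigma_\star^2\wedge\sigma_\star d\sqrt T$.

**Power families.** Here $V(s)=(\varepsilon+s)^{-p}$, $G(s)\asymp\mu_\star(1\wedge s/\varepsilon)$ and $\mu_\star\asymp\varepsilon\sigma_\star^2$. The infimum defining $\Phi$, restricted to $s\ge\varepsilon/2$, is of order $T\mu_\star$. For $s\le\varepsilon/2$, the objective is of order
$$T\sigma_\star^2s+\frac{d^2}s+d^2\mu_\star\int_\varepsilon^4t^{p-3}dt.$$
The last term is at least a constant times $d^2/\varepsilon$. Optimizing over $s$ therefore gives
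$$\Phi(T)\asymp T\mu_\star\wedge\Big(\sigma_\star d\sqrt T+d^2\mu_\star\int_\varepsilon^4t^{p-3}dt\Big).$$

- If $p<2$, the last term is of order $d^2/\varepsilon$. It can be dropped, because $T\mu_\star\wedge(d^2/\varepsilon)\le d\sqrt{T\mu_\star/\varepsilon}\asymp\sigma_\star d\sqrt T$. Also $s^2V(s)\le4\le d$, so $\mathfrak R(T)\asymp\Phi(T)$.
- If $p=2$, both the integral and $\lambda$ are of order $\log(1/\varepsilon)$, so $\Phi(T)$ absorbs $(T\wedge d\lambda)G(1)$.
- If $p>2$, the integral is of order one, and $\Phi(T)$ absorbs $(T\wedge d\lambda)G(1)$ when $d\ge\log(1/\varepsilon)$.

**Gamma and negative binomial.** For shape $r$, at distance $y$ from the boundary, the variances are $r/y^2$ and $r/(4\sinh^2(y/2))$, respectively. The stretch functions are $2/y$ and $\coth(y/2)\le1+2/y$. Thus $A=6$ works, $V(s)\asymp(\varepsilon+s)^{-2}$ on $[0,4]$, and the calculation for $p=2$ applies. ∎
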